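# Spectral convergence and collapse of modified locally linear embedding on curved manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified locally linear embedding (MLLE, or NEML) uses several weight vectors at each point and chooses their number by a median rule. This paper studies what it computes on a curved $d$-dimensional manifold. We take $N$ noise-free random points, $k$ neighbors with $\log N\ll k\ll N$, and regularization $h^4\le\gamma\le h$, where $h=(k/N)^{1/d}$. Under nondegeneracy and ellipticity conditions, the eigenvalues and eigenvectors converge to those of an explicit fourth-order operator. Its energy is a Hessian energy on the flatter half of the data. On the other half it discounts the leading components of the second fundamental form. Ellipticity is automatic for closed manifolds if $\gamma\gg h^2$, and for hypersurfaces if $\gamma\gtrsim h^2$. Convergence is also proved for $\gamma\ll h^2$ on surfaces in $\mathbb R^3$ with interior parabolic points of finite type. Ellipticity cannot simply be dropped. On a piece of the complex parabola in $\mathbb R^4$, for every $\gamma$ in the above range, the algorithm sends all but $o(N)$ points into a shrinking neighborhood of one point. For $\gamma\gg h^2$ the same collapse occurs on an open set of examples, and on arbitrarily small perturbations of an isometric manifold.

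*Keywords:* Manifold learning; Multiple weights; Spectral convergence; Stability of algorithm

## 1. Introduction

Local spectral methods reduce dimension by recording the linear structure of each neighborhood in a sparse matrix and computing its lowest eigenvectors. They include locally linear embedding (LLE) [10], Hessian eigenmaps [3] and local tangent space alignment (LTSA) [18]. Zhang and Wang [14,17] proposed to stabilize LLE by using many weight vectors at each point. Their method, called MLLE in [17] and NEML in [14], is distributed with scikit-learn.

The analysis in [14] shows that isometric coordinates, when they exist, have small cost. It also relates NEML to LTSA, assuming that every point has $k-d$ weight vectors. Curved manifolds are treated only experimentally. On a surface with three peaks NEML returned the generating parameters almost exactly, which its authors found surprising.

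Later theory has concentrated on LLE. Wu and Wu [15,16] derived pointwise limits and their dependence on regularization, and Lyons [9] studied the associated boundary eigenvalue problems. Goldberg and Ritov [6] and Lin [7] showed that unregularized LLE favors linear projections of the data. Lin and Chen [8] interpreted Hessian eigenmaps as a multiple-weight method. Ting and Jordan [13] classified local methods by their population operators and grouped MLLE with LLE, under a curvature-modified squared Laplacian. They did not treat convergence from samples. We know of no earlier convergence theorem for the eigenvectors of NEML on curved manifolds.

We prove such a theorem for the algorithm as published, for noise-free samples and the parameter range (2.1). The starting point is that the median rule gives $k-d$ weight vectors to only half of the points. At the others it discards constraints, and these are precisely the ones that detect the leading components of the second fundamental form. There are three consequences.

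1. Under nondegeneracy and ellipticity conditions, the spectrum converges to that of an explicit fourth-order operator (Theorem 3.1). Ellipticity is automatic for closed manifolds of any codimension when $\gamma\gg h^2$, and for hypersurfaces with or without boundary when $\gamma\gtrsim h^2$.
2. On a hypersurface with $\gamma\ll h^2$, ambient coordinates have zero limiting energy on the more curved half. This gives a mechanism for the triple-peak experiment. Ellipticity fails at parabolic points, but for surfaces we prove convergence under a finite-type condition (Section 6).
3. From codimension two on, the discarded constraints can destroy ellipticity at the boundary, and the embedding can then collapse (Theorem 7.1). Using $k-d$ weight vectors everywhere prevents this.

The strategy of interpolating eigenvectors and comparing energies is familiar for graph Laplacians [2,5]. We also use a Whitney-type gluing of local polynomials and the coercivity theorem of Smith [11,12].

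Section 2 recalls the algorithm and Section 3 defines its limit. Section 4 describes the local information retained by the weights, and Section 5 proves convergence. Section 6 treats parabolic points and Section 7 proves the collapse. Three technical proofs are given in the Appendix.

## 2. NEML on a random sample

Let $M\subset\mathbb R^m$, $m>d$, be a compact connected smooth $d$-dimensional submanifold. It is either closed or the closure of a Lipschitz domain in a larger submanifold. Write $\mathrm{II}$ for its second fundamental form and $\operatorname{Hess}$ for the Riemannian Hessian. The points $x_1,\dots,x_N$ are independent, with a positive continuous density $p$ on $M$. Throughout,
$$\frac{k}{\log N}\to\infty,\qquad h=\Big(\frac kN\Big)^{1/d}\to0,\qquad h^4\le\gamma\le h,\qquad \frac{d\,\gamma}{(d+2)h^2}\to\Gamma\in[0,\infty].\tag{2.1}$$

Let $J_i$ index the $k$ nearest neighbors of $x_i$, and let $G_i=[x_j-x_i]_{j\in J_i}$. Denote the singular values of $G_i/\sqrt k$ by $\sigma_1\ge\sigma_2\ge\cdots$, and put
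$$\rho_i(q)=\sum_{l>q}\sigma_l^2\Big/\sum_{l\le q}\sigma_l^2 .$$
Let $\eta$ be the median of the numbers $\rho_i(d)$, and let $q_i$ be the least $q\ge d$ with $\rho_i(q)<\eta$. NEML uses $s_i=k-q_i$ weight vectors at $x_i$.

Let $V_i$ contain the last $s_i$ right singular vectors of $G_i$. Put $P_i=V_iV_i^T$ and $\alpha_i=\|V_i^T\mathbf 1\|/\sqrt{s_i}$. The weight matrix is
$$W_i=(1-\alpha_i)^2w_i\mathbf 1^T+(2-\alpha_i)V_iY_i .$$
Here $Y_i$ is orthogonal with $Y_i^TV_i^T\mathbf 1=\alpha_i\mathbf 1$, and $w_i$ is the multiple of $(G_i^TG_i+\gamma\|G_i\|_F^2I)^{-1}\mathbf 1$ whose entries sum to one. For $f\in\mathbb R^N$ let $\delta_if=(f_j-f_i)_{j\in J_i}$. The alignment matrix $\Phi$ is defined by $f^T\Phi f=\sum_i\|W_i^T\delta_if\|^2$.

We use the normalized products $\langle a,b\rangle_k=a^Tb/k$ on $\mathbb R^k$ and $f^Tg/N$ on $\mathbb R^N$, with norms $|\cdot|_k$ and $\|\cdot\|_N$. Substituting $\mathbf 1=Y_i^TV_i^T\mathbf 1/\alpha_i$ gives
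$$\mathcal E(f):=\frac{f^T\Phi f}{Nk}=\frac1N\sum_i|R_i\delta_if|_k^2,\qquad R_ia=(2-\alpha_i)P_i\big(a+\beta_i(w_i^Ta)\mathbf 1\big),\tag{2.2}$$
where $\beta_i=\beta(\alpha_i)$ and $\beta(\alpha)=(1-\alpha)^2/(\alpha(2-\alpha))$. For the normalization of [17], replace the prefactor $2-\alpha$ by $1$ and take $\beta(\alpha)=(1-\alpha)/\alpha$. All proofs below apply to both versions.

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Phi/(kh^4)$. Let $u_1=\mathbf 1,u_2,\dots$ be corresponding eigenvectors, orthonormal for $\|\cdot\|_N$. Up to a common scale, NEML maps $x_i$ to $(u_2(i),\dots,u_{d+1}(i))$.

## 3. The limiting energy

Fix $x\in M$ and put $r=(\omega_dp(x))^{-1/d}$, where $\omega_d$ is the volume of the unit ball. Give the unit ball $B\subset T_xM$ the uniform probability measure. We identify a symmetric form $H$ with the function $\hat H(y)=H(y,y)/2$ in $L^2(B)$.

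Let $\mathrm{II}_a$ be the components of $\mathrm{II}$ in an orthonormal normal basis, and define
$$\mathcal C_x\phi=r^2\sum_a\langle\phi,\widehat{\mathrm{II}}_a\rangle\,\widehat{\mathrm{II}}_a .$$
Denote its eigenvalues by $\nu_1\ge\nu_2\ge\cdots$ and put $t_j(x)=\sum_{l>j}\nu_l$. Let $\eta_*$ be the median of $t_0$ under $p$. It is unique, since $t_0$ is continuous and $M$ is connected. We call $\{t_0<\eta_*\}$ the *flat half* and its complement the *curved half*.

A space $U$ is *admissible* at $x$ if it is spanned by orthonormal eigenfunctions for $\nu_1,\dots,\nu_j$, where
$$t_j(x)\le\eta_*,\qquad\text{and}\qquad j=0\ \text{ or }\ t_{j-1}(x)\ge\eta_* .$$
A point $x\notin\partial M$ is *regular* if no $t_j(x)$ equals $\eta_*$, and the resulting $j$ is zero or satisfies $\nu_j>\nu_{j+1}$. The regular points form an open set on which $U$ is unique and continuous. We use the following conditions.

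- **(A1)** $\eta_*>0$.
- **(A2)** If $\Gamma=0$, then either the forms $\mathrm{II}_a$ are linearly independent on the curved half, or $M$ is minimal ($\operatorname{tr}\mathrm{II}=0$).
- **(A3)** Almost every point is regular.

For hypersurfaces, (A2) follows from (A1), and (A3) says that $\{t_0=\eta_*\}$ is a null set. Condition (A3) excludes ties such as those on a uniformly sampled sphere.

Given an admissible $U$, let $P$ be the orthogonal projector in $L^2(B)$ that annihilates $U$ and the linear functions. Put $\alpha=\|P1\|$, $\beta=\beta(\alpha)$ and $\psi=\Gamma(\mathcal C_x+\Gamma)^{-1}1$, understood as a limit when $\Gamma$ is $0$ or $\infty$. Define
$$\mathcal R\phi=(2-\alpha)P\Big(\phi+\beta\frac{\langle\phi,\psi\rangle}{\langle1,\psi\rangle}\,1\Big),\qquad Q_{x,U}(H)=r^4\|\mathcal R\hat H\|^2 .\tag{3.1}$$
At regular points we write $Q_x$. The limiting energy is
$$E(\phi)=\int_MQ_x(\operatorname{Hess}\phi)\,p\,d\mathrm{vol}.$$

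On the flat half $U=0$, and
$$Q_x(H)=\frac{r^4\big(2|H|^2+(\operatorname{tr}H)^2\big)}{4(d+2)(d+4)}.$$
In general, since the functions in $U$ vanish at the origin,
$$\ker Q_{x,U}=\{H\in U:\ \beta\langle\hat H,\psi\rangle=0\}.\tag{3.2}$$
Moreover, $\beta=0$ exactly when all forms in $U$ are trace-free.

Let $K_x$ be the span of the kernels (3.2) over all admissible $U$. A point $x\notin\partial M$ is *elliptic* if $K_x$ contains no $\xi\otimes\xi$ with $\xi$ real and nonzero. A point $x\in\partial M$ is elliptic if the complexification of $K_x$ contains no $\zeta\otimes\zeta$ with $\zeta$ complex and nonzero.

For $\phi\in L^2(M)$, let $\bar\phi\in\mathbb R^N$ list its averages over the balls of radius $h$ in $M$ about the sample points.

**Theorem 3.1.** *Assume (2.1), (A1)–(A3), and one of the following.*

*(a) Every point of $M$ is elliptic.*

*(b) We have $d=2$, $m=3$, $\Gamma=0$ and $p\in C^1$. The set $\Sigma=\{t_0\ge\eta_*,\ \det\mathrm{II}=0\}$ does not meet $\partial M$. At each point of $\Sigma$, the Gauss curvature vanishes to finite order along the curvature line tangent to $\ker\mathrm{II}$. At each point of $\Sigma$ with $t_0=\eta_*$, we have $dt_0\ne0$.*

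*Then $E$, defined on $C^\infty(M)$, is closable in $L^2(p)$, and its closure has discrete spectrum $\Lambda_1\le\Lambda_2\le\cdots$. For every fixed $j$, in probability,*
$$\lambda_j\to\Lambda_j,\qquad \min_\phi\|u_j-\bar\phi\|_N\to0,$$
*where $\phi$ ranges over the normalized eigenfunctions for $\Lambda_j$.*

**Proposition 3.2.** *Assume (A1). Condition (a) holds if $M$ is closed and $\Gamma=\infty$. It also holds if $m=d+1$ and $\Gamma>0$.*

**Proof.** If $\Gamma=\infty$, then $\psi=1$, and (3.2) is the trace-free part of $U$. A nonzero real $\xi\otimes\xi$ has positive trace.

For a hypersurface, $U\subset\mathbb R\,\mathrm{II}$. If $\Gamma>0$, then $\langle\widehat{\mathrm{II}},\psi\rangle$ is a positive multiple of $\operatorname{tr}\mathrm{II}$. So $K_x$ is zero or is spanned by a trace-free real form, and such a form has rank at least two. □

If the median rule is replaced by $s_i=k-d$, the proofs apply with $U=0$ everywhere. The conclusion of Theorem 3.1 then holds for every $M$, without (A1)–(A3).

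## 4. Local linearity retained by the weights

Choose $\vartheta\to0$ with $\vartheta^dk/\log N\to\infty$. Partition $M$ into cells of diameter $O(\vartheta h)$ and volume at least $c(\vartheta h)^d$. By the Chernoff bound, with probability tending to one, every cell contains $(1+o(1))N\int_{\rm cell}p$ points. It suffices to prove our assertions for an arbitrary deterministic sequence of samples with this property, and we fix one.

Sample averages over balls of radius comparable to $h$ are now Riemann sums. The neighborhood radii are comparable to $h$, say at most $K_0h$, and each index belongs to $O(k)$ sets $J_i$. Call $x_i$ *interior* if it is farther than $K_0h$ from $\partial M$. All but $o(N)$ sample points are interior.

Since $M$ is Lipschitz, there are constants $K\ge K_1\ge K_0$ with two properties. Every point of $M$ has at least $ck$ interior sample points within distance $K_1h$. Points at distance at most $K_1h$ are joined in $M$ by a path of length at most $Kh$.

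Let $\tau_j$ be the normal coordinates of $x_j$ at $x_i$, and write
$$[g,H]=\big(g\cdot\tau_j+\tfrac12H(\tau_j,\tau_j)\big)_{j\in J_i}\in\mathbb R^k .$$
For $v\in\mathbb R^m$ with tangential part $v_T$, Taylor's formula gives, entrywise,
$$G_i^Tv=[v_T,v\cdot\mathrm{II}]+O(h^3|v|).\tag{4.1}$$
Each neighborhood fills a region containing a ball of radius $ch$. Hence
$$|c\mathbf 1+[g,H]|_k\asymp|c|+h|g|+h^2|H|,\tag{4.2}$$
and the largest entry has the same order. At interior points the vectors $y_j=\tau_j/(hr(x_i))$ are asymptotically uniform in $B$.

In this section we assume (A1) and (A2). Let $L_i$ be the span of the first $q_i$ left singular vectors of $G_i$, so that $\ker P_i=G_i^TL_i$.

**Lemma 4.1.** *The following hold uniformly in $i$.*

*(i) We have $\alpha_i\gtrsim1$, and the entries of $kw_i$ are bounded. In particular $R_i$ is bounded.*

*(ii) We have $|R_i[g,0]|_k\lesssim h^2|g|$. At interior points this is $o(h^2)|g|$.*

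*(iii) If $v\in L_i$ and $|c\mathbf 1+[g,H]-G_i^Tv|_k\le z$, then*
$$|v|\lesssim|g|+|H|+h^{-2}z,\qquad |c|+h^2|H-v\cdot\mathrm{II}|\lesssim z+h^3(|g|+|H|).$$

**Lemma 4.2.** *Let interior sample points $x_i$ converge to $x\in M$ as $N\to\infty$. Along a subsequence there is an admissible $U$ at $x$ with the following property. For every polynomial $\phi$, the matrices $R_i$ and $R_i^T$ map $(\phi(y_j))_j$ to vectors that are entrywise within $o(1)$ of $((\mathcal R\phi)(y_j))_j$ and $((\mathcal R^*\phi)(y_j))_j$, respectively.*

The next lemma is the main consequence of having many weight vectors. Whatever constraints the median rule discards, the remaining ones control third derivatives.

**Lemma 4.3.** *For every $f\in\mathbb R^N$ there are $F\in C^\infty(M)$ and numbers $\varepsilon_i\ge0$ with*
$$\|F\|_{L^2}\lesssim\|f\|_N,\qquad \|\varepsilon\|_N\lesssim e(f):=\mathcal E(f)^{1/2}+h^3\|f\|_N ,$$
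*such that $g_i=\nabla F(x_i)$ and $H_i=\operatorname{Hess}F(x_i)$ satisfy*
$$|f_i-F(x_i)|+|\delta_if-[g_i,H_i]|_k+|R_i\delta_if|_k+h^3\Big(|g_i|+|H_i|+\sup_{M\cap B(x_i,Kh)}|\nabla^3F|\Big)\le\varepsilon_i,\tag{4.3}$$
$$\min_v|H_i-v\cdot\mathrm{II}|\lesssim h^{-2}\varepsilon_i.\tag{4.4}$$

The three lemmas are proved in the Appendix. We call $F$ the *interpolant* of $f$. If $x$ is within $K_1h$ of $x_i$, then (4.3) gives, in a local chart,
$$|\nabla F(x)-g_i|+|\operatorname{Hess}F(x)-H_i|\lesssim h^{-2}\varepsilon_i,\qquad |F(x)-f_i|\lesssim h|\nabla F(x)|+h^{-1}\varepsilon_i.\tag{4.5}$$

Suppose that $e(f)\lesssim h^2$ and that $F$ is bounded in $H^1$. Averaging the second inequality over balls shows that $\|f-\bar F\|_N\to0$. Averaging it over cells shows that inner products of such vectors differ by $o(1)$ from those of their interpolants in $L^2(p)$. Both statements have local versions.

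Let $\varepsilon^*(x)^2=k^{-1}\sum\varepsilon_i^2$, summed over the sample points within $K_1h$ of $x$. Then $\|\varepsilon^*\|_{L^2}\lesssim e(f)$. Let $\Pi_x$ be the projector onto $K_x^\perp$, extended with constant coefficients in the normal chart at $x$.

**Lemma 4.4.** *For $x\in M$ and $\delta>0$ there are a neighborhood $O$ of $x$ and a constant $C$ such that, for large $N$ and every $f$,*
$$|\Pi_x\operatorname{Hess}F|\le\delta(|\operatorname{Hess}F|+|\nabla F|)+Ch^{-2}\varepsilon^*\quad\text{on }O.\tag{4.6}$$
*Also $|\Pi_xH|\le\delta|H|+CQ_y(H)^{1/2}$ at regular points $y\in O$.*

**Proof.** We claim that
$$|\Pi_xH|\le\delta|H|+Ch^{-2}|R_i[0,H]|_k$$
for interior $x_i$ near $x$ and large $N$. Otherwise there are points $x_i\to x$ and unit forms $H$ with $|\Pi_xH|\ge\delta$ and $h^{-2}|R_i[0,H]|_k\to0$. By Lemma 4.2 a limit of these forms lies in $K_x$, a contradiction. The same argument proves the assertion about $Q_y$, because a limit of admissible spaces is admissible and $Q_{x,U}$ is continuous in $(x,U)$.

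By (4.3) and Lemma 4.1, $|R_i[0,H_i]|_k\lesssim\varepsilon_i+o(h^2)|g_i|$ at interior points. Given a point near $x$, transfer the resulting inequality to it by (4.5), and average over the at least $ck$ interior sample points within $K_1h$. Renaming $\delta$ and shrinking $O$ gives (4.6). □

## 5. Convergence of the spectrum

We use the following theorem of Smith [11,12]. Let $P_1,\dots,P_n$ be homogeneous second-order operators with constant coefficients, whose symbols have no common zero in $\mathbb C^d\setminus\{0\}$. Then, on a bounded Lipschitz domain,
$$\|\phi\|_{H^2}\lesssim\sum_a\|P_a\phi\|_{L^2}+\|\phi\|_{L^2}.$$
For compactly supported $\phi$, Plancherel's theorem gives the same estimate when there is no common real zero.

**Lemma 5.1.** *Every elliptic point has a neighborhood such that, for each smooth $\chi$ supported in it and large $N$,*
$$\|\chi F\|_{H^2}\lesssim\|F\|_{H^1}+h^{-2}e(f).$$
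*Under (A3), also $\|\chi\phi\|_{H^2}\lesssim\|\phi\|_{H^1}+E(\phi)^{1/2}$ for $\phi\in C^\infty(M)$.*

**Proof.** The symbol of $\Pi_x\nabla^2$ vanishes at $\zeta$ exactly when $\zeta\otimes\zeta$ lies in the complexification of $K_x$. Apply the estimates just quoted to $\chi F$ in the normal chart. Commutators with $\chi$ and Christoffel terms are $O(\|F\|_{H^1})$. Use (4.6) with $\delta$ small enough to absorb the term $\delta\|\chi\operatorname{Hess}F\|_{L^2}$. The proof for $\phi$ is the same. □

**Lemma 5.2.** *Assume (A1)–(A3).*

*(i) If $\phi\in C^\infty(M)$ is evaluated at the sample, then $h^{-4}\mathcal E(\phi)\to E(\phi)$.*

*(ii) Let $\|f\|_N\le1$ and $\mathcal E(f)\lesssim h^4$. Suppose that $F\to F_\infty$ weakly in $H^2_{\rm loc}(O)$, where $O$ is an open set of regular points. Then*
$$\liminf h^{-4}\mathcal E(f)\ge\int_OQ_x(\operatorname{Hess}F_\infty)\,p .$$

**Proof.** On compact sets of regular points the limit in Lemma 4.2 is unique and continuous, so the convergence there is uniform. For smooth $\phi$, Lemma 4.1 gives $|R_i\delta_i\phi|_k\lesssim h^2$ at all points. Assertion (i) follows from (A3).

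For (ii), let $S$ be a continuous symmetric tensor field compactly supported in $O$. Put $\zeta(x,\cdot)=r^2\mathcal R\hat S(x)$ and $\zeta_i=(\zeta(x_i,y_j))_j$, and define
$$\Theta(a)=\frac1{Nh^2}\sum_i\langle R_i\delta_ia,\zeta_i\rangle_k,\qquad a\in\mathbb R^N .$$
We show that
$$\Theta(f)\to\int Q_x(\operatorname{Hess}F_\infty,S)\,p,\tag{5.1}$$
where $Q_x(\cdot,\cdot)$ is the associated bilinear form. By linearity we may assume that $S$ is supported in one chart.

Rearranging gives $\Theta(a)=(Nh^2)^{-1}\sum_ja_jc_j$, with
$$c_j=\frac1k\sum_{i:\,j\in J_i}(R_i^T\zeta_i)_j-\frac1k\sum_{l\in J_j}(R_j^T\zeta_j)_l .$$
Both terms differ by $o(1)$, uniformly, from the mean of $\mathcal R^*\zeta(x_j,\cdot)$ over $B$. For the first term this holds because, up to $o(k)$ indices, $\{i:j\in J_i\}$ is the sample in the ball of radius $hr(x_j)$ about $x_j$. Hence $\max_j|c_j|\to0$. Also $c_j=0$ unless $x_j$ is within $O(h)$ of the support of $S$.

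Choose $L\to\infty$ so slowly that $Lh\to0$ and $L^{2+d/2}\max_j|c_j|\to0$. Let $\tilde F$ be the convolution of $F$ in the chart with an even mollifier of width $Lh$. Then
$$|F-\tilde F|(x)\lesssim(Lh)^2\sup_{B(x,CLh)}|\nabla^2F| .$$
By (4.5) and the local $H^2$ bound, this supremum has mean square $O(L^d)$ over the sample near the support of $S$. Thus $f-\tilde F$ has norm $O(L^{2+d/2}h^2)$ there, and $\Theta(f-\tilde F)\to0$.

Next, $|\nabla^3\tilde F|$ is bounded by $(Lh)^{-1}$ times a local average of $|\nabla^2F|$. So $\delta_i\tilde F$ differs from $[\nabla\tilde F(x_i),\operatorname{Hess}\tilde F(x_i)]$ by $o(h^2)$ in mean square. Lemmas 4.1(ii) and 4.2 give
$$\Theta(\tilde F)=\frac1N\sum_iQ_{x_i}\big(\operatorname{Hess}\tilde F(x_i),S(x_i)\big)+o(1)=\int Q_x(\operatorname{Hess}\tilde F,S)\,p+o(1).$$
Since $\tilde F\to F_\infty$ weakly in $H^2$ near the support of $S$, we obtain (5.1).

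Finally, $N^{-1}\sum_i|\zeta_i|_k^2\to\int Q_x(S)\,p$. Apply the Cauchy–Schwarz inequality to $\Theta(f)$ and take the supremum over $S$. □

**Proof of Theorem 3.1.** We need two facts.

- **(P1)** The form $E$ is closable, and the domain $\mathcal D$ of its closure embeds continuously in $H^1(M)$.
- **(P2)** If $\|f\|_N\le1$ and $\mathcal E(f)\lesssim h^4$, then $F$ is bounded in $H^1(M)$ and in $H^2_{\rm loc}$ on an open set of full measure. Every weak limit of $F$ belongs to $\mathcal D$.

In case (a), sum Lemma 5.1 over a partition of unity and interpolate the $H^1$ norm. This gives (P1) and (P2) with $\mathcal D=H^2(M)$. Case (b) is treated in Section 6.

By (P1) the spectrum is discrete. Lemma 5.2(i) and the min–max principle give $\limsup\lambda_j\le\Lambda_j$.

By (P2), along a subsequence, the interpolants of $u_1,\dots,u_j$ converge in $L^2$ to functions $\phi_1,\dots,\phi_j\in\mathcal D$. They are orthonormal in $L^2(p)$ by the remarks following (4.5). Apply Lemma 5.2(ii) to linear combinations of the $u_l$. It gives $E(\phi)\le\liminf\lambda_j$ for every normalized $\phi$ in the span of the $\phi_l$. Hence $\lambda_j\to\Lambda_j$.

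The same lemma gives $E(\phi_l)\le\Lambda_l$ for each $l$. By induction and orthogonality, $\phi_l$ is an eigenfunction for $\Lambda_l$. Finally $\|u_l-\bar\phi_l\|_N\to0$, since $\|\bar\phi\|_N\lesssim\|\phi\|_{L^2}$. Every subsequence has a further subsequence with these properties, which proves the theorem. □

## 6. Surfaces with small regularization

### 6.1. Parabolic points

Assume (b). On the curved half $K_x=\mathbb R\,\mathrm{II}$, so $\Sigma$ is exactly the set of non-elliptic points.

Near a point of $\Sigma$, take coordinates $(s_1,s_2)$ along the curvature lines. Then $\mathrm{II}=\operatorname{diag}(b_1,b_2)$, with $b_1\ne0$ and $b_2=0$ at that point. Put $a=b_2/b_1$. On a small coordinate rectangle some derivative $\partial_2^na$ never vanishes. Hence $\Sigma$ is a null set, and $a$ does not vanish identically on any $s_2$-segment.

Define $AH=(H_{12},\,H_{22}-aH_{11})$, whose kernel is $\mathbb R\,\mathrm{II}$, and write $A\phi=A\operatorname{Hess}\phi$. Up to first-order terms,
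$$A\phi=(\phi_{12},\ \phi_{22}-a\phi_{11}).$$
On the rectangle, $Q_x(H)$ is comparable to $|AH|^2$ on the curved half and to $|H|^2$ on the flat half. By (4.3)–(4.5),
$$|AF|\lesssim h^{-2}\varepsilon^*.\tag{6.1}$$
Unlike (4.6), this inequality has no Hessian term on the right.

Let $\phi$ be smooth and supported in the rectangle. With $L^2$ norms, put $X=\|A\phi\|+\|\phi\|_{H^1}$. Integration by parts gives
$$\int a\phi_{11}\phi_{22}=\int\big(a\phi_{12}^2+a_2\phi_1\phi_{12}-a_1\phi_1\phi_{22}\big).$$
Expanding $\|\phi_{22}-a\phi_{11}\|^2$ therefore shows that
$$\|\phi_{12}\|+\|\phi_{22}\|+\|a\phi_{11}\|\lesssim X.$$
Another integration by parts gives $\|\phi_2\|^2+\|a\phi_1\|^2\lesssim\|\phi\|X$.

By compactness, every $s_2$-segment of length $\delta$ contains an interval of length $c_\delta>0$ on which $|a|\ge c_\delta$. Comparing $\phi_1$ with its mean over that interval gives
$$\|\phi_1\|\lesssim\delta\|\phi_{12}\|+C_\delta\|a\phi_1\|.$$
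Together these estimates imply, for every $\delta>0$,
$$\|\phi\|_{H^1}\le\delta X+C_\delta\|\phi\|.$$

Apply this to $\chi F$ and use (6.1). We obtain
$$\|\chi F\|_{H^1}\le\delta\big(\|F\|_{H^1}+h^{-2}e(f)\big)+C_\delta\|F\|_{L^2}.$$
Near elliptic points the same inequality follows from Lemma 5.1 by interpolation. Summing over a partition of unity gives
$$\|F\|_{H^1}\lesssim\|f\|_N+h^{-2}e(f).$$
Lemma 5.1 then bounds $F$ in $H^2$ away from $\Sigma$. The same argument for smooth $\phi$, with $E(\phi)^{1/2}$ in place of $h^{-2}e(f)$, proves (P1).

It remains to show that a weak limit $F_\infty$ lies in $\mathcal D$. We know that $F_\infty\in H^1$ and that it is $H^2$ away from $\Sigma$. By (6.1), $AF_\infty\in L^2$ near $\Sigma$. By Lemma 5.2(ii), its Hessian is square integrable on the flat half. Multiplication by a cutoff preserves these properties, so it suffices to approximate a function $\phi$ with these properties that is supported near one point $x\in\Sigma$.

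Mollify $\phi$ in the coordinates. If $t_0(x)=\eta_*$, use a kernel supported in a narrow cone along which $t_0$ decreases. At points of the flat half the convolution then uses only values from the flat half, so the Hessians converge there in $L^2$. If $t_0(x)>\eta_*$, a small neighborhood of $x$ misses the flat half.

Friedrichs' lemma [4] states that the commutator of a mollifier with a smooth first-order operator tends strongly to zero on $L^2$. Applied to the first derivatives of $\phi$, it gives convergence of $A\phi$ in $L^2$. The mollifications therefore converge in the form norm. This proves (P2). □

### 6.2. Comparison with a fixed number of weights

Let $M$ be a hypersurface with unit normal $n$, and let $\Gamma=0$. An ambient coordinate $\phi(x)=v\cdot x$ has $\operatorname{Hess}\phi=(v\cdot n)\mathrm{II}$. Hence
$$E(\phi)=\int_{\{t_0<\eta_*\}}r^2t_0\,(v\cdot n)^2p\ \le\ \eta_*\int_{\{t_0<\eta_*\}}r^2(v\cdot n)^2p .\tag{6.2}$$
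The curved half contributes nothing, however high its peaks are. With $s_i=k-d$, the choice under which [14] compares NEML with LTSA, the first integral would extend over all of $M$.

Under Theorem 3.1, the $L^2(p)$ distance from $\phi$ to the span of the first $d+1$ eigenfunctions is at most $(E(\phi)/\Lambda_{d+2})^{1/2}$, provided $\Lambda_{d+2}>0$. For a graph whose flat half is nearly horizontal, both $t_0$ and $v\cdot n$ in (6.2) are small for horizontal $v$. This is a mechanism for the triple-peak experiment of [14]. We do not verify condition (b), or estimate $\Lambda_4$, for that particular surface.

## 7. Collapse in higher codimension

**Theorem 7.1.** *Let $d\ge2$, and assume (2.1) and (A1). Suppose that $\Gamma=\infty$ or that $M$ is minimal. Suppose also that:*

*(i) at all points of $M$ near some $x_0\in\partial M$, every admissible space contains all trace-free forms;*

*(ii) the Ricci tensor is nonsingular at some point of the flat half.*

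*Then $\lambda_j\to0$ in probability for every fixed $j$. For every fixed $j\ge2$ and compact $M'\subset M\setminus\partial M$,*
$$\frac1N\sum_{x_i\in M'}u_j(i)^2\to0\quad\text{in probability}.$$
*Consequently, although the embedding has identity covariance, for every $\delta>0$ the fraction of points mapped outside the $\delta$-ball about the origin tends to zero in probability.*

**Proof.** Under either alternative (A2) holds, and (3.2) is the trace-free part of $U$.

*The eigenvalues.* By (i), $Q_{x,U}(H)\lesssim(\operatorname{tr}H)^2$ near $x_0$. Lemmas 4.1 and 4.2 therefore give
$$\limsup h^{-4}\mathcal E(\phi)\lesssim\|\Delta\phi\|_{L^2(M)}^2\tag{7.1}$$
for smooth $\phi$ supported near $x_0$.

Let $\mathcal G(x,z)$ be the Green function of a small ball about $x_0$ in the larger manifold. Let $\chi$ be a cutoff supported in that ball and equal to one near $x_0$. For $z\notin M$ tending to $x_0$, put
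$$\phi_z=\chi\,\partial_{z_1}^d\mathcal G(\cdot,z).$$
This function is smooth on $M$, and $\Delta\phi_z$ stays bounded there.

For $z=x_0$ the leading singularity is a nonzero harmonic function, homogeneous of degree $2-2d$. It is not square integrable on any open cone with vertex $x_0$. Since $M$ contains such a cone locally, Fatou's lemma gives $\|\phi_z\|_{L^2(M)}\to\infty$.

Repeat the construction at $j$ nearby boundary points, with disjoint supports. By (7.1) and the min–max principle, $\lambda_j\to0$.

*The eigenvectors.* Let $F$ be the interpolant of $u_j$, so that $e(u_j)=o(h^2)$. Every $K_x$ consists of trace-free forms. Lemma 4.4 and a finite covering therefore give, for every $\delta>0$ and large $N$,
$$|\Delta F|\le\delta(|\operatorname{Hess}F|+|\nabla F|)+C_\delta h^{-2}\varepsilon^*.\tag{7.2}$$

Let $\varrho$ be a cutoff supported away from $\partial M$. The interior estimate for $\Delta$ and integration by parts give, in $L^2$ norms,
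$$\|\varrho^2\operatorname{Hess}F\|\lesssim\|\varrho^2\Delta F\|+\|\varrho\nabla F\|+\|F\|,$$
$$\|\varrho\nabla F\|^2\lesssim\|F\|\big(\|\varrho^2\operatorname{Hess}F\|+\|\varrho\nabla F\|\big).$$
With (7.2), these bound $F$ in $H^2_{\rm loc}(M\setminus\partial M)$. Let $F_\infty$ be a subsequential limit. Letting $\delta\to0$ in (7.2) shows that $F_\infty$ is harmonic.

On the flat half $K_x=0$, so (4.6) gives $\operatorname{Hess}F_\infty=0$ there. Thus $\nabla F_\infty$ is parallel on the flat half and lies in the kernel of the Ricci tensor. By (ii) it vanishes on an open set. A harmonic function on a connected Riemannian manifold that is constant on an open set is constant [1]. So $F_\infty$ is a constant $c$.

By (4.5), $u_j\to c$ in mean square on every $M'$. The entries of $u_j$ sum to zero. By the Cauchy–Schwarz inequality, the points outside $M'$ contribute to their mean at most the square root of their proportion. Exhausting the interior of $M$ gives $c=0$. □

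**The complex parabola.** Sample the surface
$$M=\{(z,z^2):|z-1|\le1\}\subset\mathbb C^2=\mathbb R^4$$
uniformly. Like the triple peak, it is a graph over a planar domain. It is minimal, with Gauss curvature $-8(1+4|z|^2)^{-3}$, so (ii) holds.

The two components of $\mathrm{II}$ are orthogonal, have equal norms and span the trace-free forms. Hence $t_1=t_0/2$, and $t_0$ is proportional to $(1+4|z|^2)^{-3}$. The part of $M$ with $|z|\le1/2$ has area at most $\pi/4$, while the total area exceeds $\pi$. Therefore
$$0<\eta_*\le t_0(0)/8<t_1(0),$$
and (i) holds at the boundary point $z=0$. Passing to subsequences along which $\Gamma$ exists, we conclude that NEML collapses this surface for every choice of $\gamma\in[h^4,h]$.

**An open set of examples.** Let $\Gamma=\infty$, and suppose that the components of $\mathrm{II}$ span all symmetric forms at a boundary point $x_0$. Lowering $p$ near $x_0$ makes the least nonzero eigenvalue of $\mathcal C_{x_0}$ exceed $\eta_*$, which gives (i). This inequality, (A1) and (ii) persist under small $C^2$ changes of the embedding and small uniform changes of $p$. With a suitable density, all three hold on a small piece of $(s,t)\mapsto(s,t,s^2,st,t^2)$ in $\mathbb R^5$.

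The construction also applies to a piece of the isometric surface
$$\tau\mapsto\sqrt{2/3}\,\big(e^{i\xi_1\cdot\tau},e^{i\xi_2\cdot\tau},e^{i\xi_3\cdot\tau}\big)\in\mathbb R^6,$$
where the $\xi_a$ are unit vectors at angles of $120^\circ$. Choose the density so that (i) holds and the flat half is nonempty. Every sufficiently small perturbation that creates nonzero Gauss curvature in the flat half is then collapsed.

For $d=2$ and $\Gamma=\infty$, the two theorems are nearly complementary. A point is non-elliptic exactly when it lies on $\partial M$ and $K_x$ is the whole plane of trace-free forms. If there is no such point, Theorem 3.1 applies under (A1) and (A3). If every admissible space contains that plane near such a point, Theorem 7.1 applies under (A1) and (ii). We leave open the borderline cases, noisy samples, and values of $\gamma$ outside (2.1).

## Appendix

**Proof of Lemmas 4.1 and 4.2.** We drop the index $i$.

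*Singular vectors.* By (4.1) and (4.2), $\sigma_1,\dots,\sigma_d\asymp h$ and $\sigma_{d+1}\lesssim h^2$. The span $L^0$ of the first $d$ left singular vectors makes an angle $O(h)$ with the tangent space. Let $P^0$ be the projector that annihilates the first $d$ right singular vectors. A tangent vector $g$ has a component $O(h|g|)$ orthogonal to $L^0$. Hence
$$|P^0[g,0]|_k\lesssim h^3|g|.\tag{A.1}$$

At an interior point, the first $d$ right singular vectors are asymptotically linear functions of $y$, and so are asymptotically orthogonal to even functions. Thus, entrywise,
$$P^0G^Tv=h^2r^2\big(\widehat{v\cdot\mathrm{II}}(y_j)\big)_j+o(h^2|v|).$$
It follows that $\sigma_{d+l}^2=h^4r^2(\nu_l+o(1))$. Along subsequences, the singular vectors with $\sigma_{d+l}\gtrsim h^2$ converge entrywise to eigenfunctions of $\mathcal C_x$. Also $\sum_{l\le d}\sigma_l^2=h^2r^2(d/(d+2)+o(1))$. Therefore
$$\rho_i(d+j)=\frac{d+2}{d}h^2\big(t_j(x_i)+o(1)\big),\qquad \eta=\frac{d+2}{d}h^2\big(\eta_*+o(1)\big).$$
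So at interior points the discarded singular vectors converge, along subsequences, to the linear functions together with an admissible $U$. This gives convergence of $P_i$ and $\alpha_i$.

At any point with $q_i>d$, the inequality $\rho_i(q_i-1)\ge\eta$ and (A1) imply $\sigma_{q_i}\gtrsim h^2$.

*Assertion (iii).* Write $v\in L_i$ as $v'+v''$, with $v'\in L^0$ and $v''\perp L^0$. By (4.1) and (A.1),
$$h^2|v''|\lesssim|P^0G^Tv|_k\lesssim h^2|v\cdot\mathrm{II}|+h^3|v|,\qquad |v'|\lesssim|v_T|+h|v''|.$$
Hence $|v|\lesssim|v_T|+|v\cdot\mathrm{II}|$. On the other hand, (4.1) and (4.2) give
$$|c|+h|g-v_T|+h^2|H-v\cdot\mathrm{II}|\lesssim z+h^3|v|.$$
Combining the two inequalities proves (iii). Taking $c=1$ and $g=H=0$ shows that $|P_i\mathbf 1|_k\gtrsim1$, so $\alpha_i\gtrsim1$. Also $\alpha_i\le\sqrt{k/(k-m)}$.

*The regularized weight.* Put
$$S=GG^T/k,\qquad \mu=G\mathbf 1/k,\qquad \epsilon=\gamma\operatorname{tr}S,\qquad b=(S+\epsilon)^{-1}\mu .$$
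Then $b$ minimizes $|\mathbf 1-G^Tb|_k^2+\epsilon|b|^2$. Denoting the minimum by $Z\le1$, we have
$$kw=(\mathbf 1-G^Tb)/Z,\qquad Gw=\epsilon b/Z .$$
By (4.1) and (4.2), $|\mathbf 1-G^Tb|_k\ge c-Ch^3|b|$. Since $\epsilon\gtrsim h^6$, we get $Z\gtrsim1$ and $|b|\lesssim h^{-3}$. So $G^Tb$ is entrywise within $O(1)$ of a quadratic polynomial of bounded norm. This proves (i).

Split into tangential and normal blocks, marked $T$ and $\perp$. Then
$$(S_{TT}+\epsilon)(Gw)_T=\epsilon\mu_T/Z-S_{T\perp}(Gw)_\perp .$$
Here $S_{TT}\asymp h^2$, $S_{T\perp}=O(h^3)$ and $(Gw)_\perp=O(h^2)$. Consequently
$$|w^T[g,0]|\lesssim(\gamma|\mu_T|+h^3)|g|.$$
We have $\mu_T=O(h)$, and $\mu_T=o(h)$ at interior points. Since $\gamma\le h$, this and (A.1) prove (ii).

It remains to find the limit of $kw$ at interior points. If the limiting $U$ is zero or $M$ is minimal, then $\beta_i\to0$, and boundedness of $kw$ suffices. Otherwise, rescale the unknown as $(b',b'')=(hb_T,h^2b_\perp)$. The minimization problem converges to that of
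$$\Big\|1-r\,b'\cdot y-r^2\sum_ab''_a\widehat{\mathrm{II}}_a\Big\|^2+r^2\Gamma|b''|^2,$$
with the constraint $b''=0$ if $\Gamma=\infty$. By (A2) this problem is strictly convex, so the minimizers converge. Parity gives $b'=0$, and the limiting residual is $\psi$. Thus $kw$ converges entrywise to $\psi/\langle1,\psi\rangle$. Substituting in (2.2) and its transpose proves Lemma 4.2. □

**Proof of Lemma 4.3.** Let $\mathcal P_x$ be the space of polynomials of degree at most two in normal coordinates at $x$. For $\pi\in\mathcal P_x$ put $|\pi|_*=|\nabla\pi(x)|+|\operatorname{Hess}\pi(x)|$. Within distance $O(h)$ of $x$, the function $\pi$ differs from its second-order Taylor polynomial at any other such point by $O(h^{3-a}|\pi|_*)$ in the $a$-th derivative, for $a\le3$.

Define
$$D_i=\min_{\pi\in\mathcal P_{x_i}}\Big(\big|(f_j-\pi(x_j))_{j\in J_i}\big|_k+h^3|\pi|_*\Big),$$
and let $\pi_i$ be a minimizer. Fix a small constant $c$. If $x_i$ and $x_l$ lie within $ch$ of $x\in M$, then both neighborhoods contain all other sample points within $ch$ of $x$. The norm equivalence (4.2) for these points gives
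$$|\nabla^a(\pi_i-\pi_l)(x)|\lesssim h^{-a}(D_i+D_l),\qquad a\le3 .$$

Let $\chi_i(x)=\chi(|x-x_i|/h)$, where $\chi\ge0$ is smooth, supported in $[0,c)$ and equal to one near zero. Set
$$F=\sum_i\chi_i\pi_i\Big/\sum_i\chi_i .$$
The denominator is comparable to $k$ on $M$. Let $\bar D(x)$ be the root mean square of the $D_i$ over the sample points within $ch$ of $x$. For each such point $x_l$,
$$|\nabla^a(F-\pi_l)(x)|\lesssim h^{-a}\big(D_l+\bar D(x)\big),\qquad a\le3.\tag{A.2}$$

Averaging over $l$ gives $h^3|\nabla^3F|\lesssim\bar D$. Taking $x=x_j$ and averaging over $l\ne j$ gives $\|f-F\|_N\lesssim\|D\|_N$. By (A.2), $F$ is locally close to a polynomial, and for polynomials the sample and integral norms are comparable. Hence
$$\|F\|_{L^2}\lesssim\|f\|_N+\|D\|_N,\qquad \|g\|_N+\|H\|_N\lesssim\|F\|_{H^2}+h^{-2}\|D\|_N .$$
Put $\varepsilon_i'=|\delta_if-[g_i,H_i]|_k$. Taylor's formula along paths in $M$ gives
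$$\|\varepsilon'\|_N\lesssim\|D\|_N+h^3\|F\|_{H^2}.$$

We now bound $D$ by the cost. Put $c_i=\beta_iw_i^T\delta_if$. By (2.2) there is $v_i\in L_i$ with
$$|\delta_if+c_i\mathbf 1-G_i^Tv_i|_k\lesssim|R_i\delta_if|_k .$$
By (4.1), this implies $D_i\lesssim|R_i\delta_if|_k+h^3|v_i|$. Apply Lemma 4.1(iii) with $z\lesssim|R_i\delta_if|_k+\varepsilon_i'$. It yields
$$D_i\lesssim|R_i\delta_if|_k+h\varepsilon_i'+h^3(|g_i|+|H_i|),$$
and therefore
$$\|D\|_N\lesssim\mathcal E(f)^{1/2}+h\|D\|_N+h^3\|F\|_{H^2}.$$

For every $\delta>0$, interpolation gives
$$h^3\|F\|_{H^2}\le\delta h^3\|\nabla^3F\|_{L^2}+C_\delta h^3\|F\|_{L^2}\lesssim(\delta+C_\delta h^3)\|D\|_N+C_\delta h^3\|f\|_N .$$
Taking $\delta$ small and absorbing, we obtain $\|D\|_N+h^3\|F\|_{H^2}\lesssim e(f)$. Since the $R_i$ are bounded, $e(f)\lesssim\|f\|_N$, so $\|F\|_{L^2}\lesssim\|f\|_N$.

Let $\varepsilon_i$ be the left side of (4.3). The preceding estimates give $\|\varepsilon\|_N\lesssim e(f)$. The second inequality of Lemma 4.1(iii), applied to $v_i$, gives (4.4). □
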